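# Efficient Robust Regression for Unknown Error Densities and Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bondell and Stefanski (2013) gave a regression estimator that has the maximum finite-sample breakdown point and is fully efficient when the errors are normal and the number $p$ of predictors is fixed. We construct an equivariant estimator with the same breakdown point whose efficiency needs neither restriction. For every $\eta>0$ and all large $n$, its slopes have mean squared error no larger than that of any regression-equivariant estimator that knows the error density and uses $(1-\eta)n$ observations. This holds for each fixed error density with finite Fisher information and a finite moment of some positive order. It is uniform over $p\le\kappa n$, $\kappa<1$, and over random designs, independent of the errors, whose standardized projections have bounded densities and fourth moments. Under the same conditions we bound the error due to contamination. No fast algorithm is claimed. We also answer a question of Bondell and Stefanski by showing that one outlier breaks down the empirical likelihood version of their estimator.

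**Key Words:** Adaptive estimation; Breakdown point; Empirical likelihood; Pitman estimator; Proportional asymptotics; Robust regression.

## 1 Introduction

A robust regression estimator is usually called fully efficient if it matches least squares at the normal distribution as the sample grows and the dimension stays fixed. Robust methods, however, are used because normality is in doubt, and often with only a few observations per coefficient. A more demanding goal is to match the best estimator for the true error distribution and the actual dimension, while still tolerating as many outliers as equivariance allows.

We study the model $y_i=\alpha+x_i^T\beta+\varepsilon_i$, $i=1,\dots,n$, with $x_i\in\mathbb R^p$ and $p\ge1$. Write $z_i=(1,x_i^T)^T$ and $k=p+1$.

Rousseeuw (1984) obtained breakdown point $1/2$ with least median of squares. Yohai (1987) combined it with high efficiency at the normal distribution, and Gervini and Yohai (2002) with full efficiency. Bondell and Stefanski (2013) used exponential tilting to obtain full normal efficiency together with the exact finite-sample maximum of the breakdown point. Maronna and Yohai (2015) improved the finite-sample balance by keeping least squares close to a robust fit. These full-efficiency results concern normal errors and fixed $p$.

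Efficiency at an unknown error density has a separate history. For fixed $p$ it goes back to Stone (1975) and Bickel (1982), and Feng, Kao, Xu, and Samworth (2024) estimate the best convex loss. When $p$ is proportional to $n$, the coefficients cannot be estimated consistently and the likelihood need not give the best loss. For Gaussian designs in that regime, Bean, Bickel, El Karoui, and Yu (2013) find the best convex loss for a known log-concave density, and Bellec and Koriyama (2023) tune a convex loss from the data. Compton and Schramm (2026) compete with all estimators that know the density, for mixtures of symmetric log-concave densities, at the price of a polylogarithmic factor in sample size. Their bounds, unlike ours, are uniform in the density and allow infinite Fisher information.

Our main result, Theorems 1 and 3, is that one estimator has maximum breakdown point and loses only a factor $1+o(1)$ in sample size against the best equivariant estimator that knows the density. It holds uniformly over $p\le\kappa n$ under conditions (A1)–(A4) below, which require no symmetry, unimodality, or finite variance of the errors. For fixed $p$, such a combination is to be expected from the work just cited. The substance lies in the uniformity in $p$. To our knowledge, exact adaptation with $p$ proportional to $n$ has not been published even without a robustness requirement.

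Several ingredients are borrowed. Checking an efficient fit against a robust one follows He and Wang (1996) and Maronna and Yohai (2015). Judging a fit by the dependence between residuals and predictors follows Manski (1983), and Compton and Schramm (2026) use a similar half-space test. Averaging Bayes rules over sample sizes is due to Barron (1987); see also Yang and Barron (1999). The main new step turns the resulting bound on predictive densities into a bound on the distance to a truncated version of the estimator of Pitman (1939).

Section 2 constructs the estimator. Section 3 treats robustness, Section 4 treats efficiency, and Section 5 concludes. Proofs are in the appendix.

## 2 Formulation of the Estimator

The first stage produces a candidate $\beta^\circ$ that is efficient but not necessarily robust. The second stage subjects it to two checks, with tuning constants $A$ and $B$.

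### 2.1 The Two Checks

Let $P_n$ be the empirical distribution and define
$$D(b)=\sup_{H,t}\left|P_n(x\in H,\ y-x^Tb\le t)-P_n(x\in H)\,P_n(y-x^Tb\le t)\right|,$$
where $H$ ranges over half-spaces. This function takes finitely many values, so it has a minimizer $b^D$. The *independence check* sets $S(b)=b$ if $D(b)\le B\sqrt{p/n}$, and $S(b)=b^D$ otherwise.

For a vector $v$, let $w_j(v)$ be half the length of the shortest interval containing $j$ of its coordinates. Let $(X,y)$ consist of the first $m$ observations and put $h=\lfloor(m+k+1)/2\rfloor$. The least quantile fit $\tilde b_m$ minimizes $w_h(y-Xb)$. Denote the minimum by $s_m$ and the midpoint of the corresponding interval by $\tilde a_m$. Define
$$\mathcal K_m=\{b:\ w_h(X(b-\tilde b_m))\le As_m\}.$$
The *range check* sets $T_m(b)=b$ if $b\in\mathcal K_m$, and $T_m(b)=\tilde b_m$ otherwise.

### 2.2 Candidate for Few Predictors

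Put $l=\log(n/p)$. Split the sample into two blocks of size $\lceil n/l\rceil$ and a third block holding the remaining $N$ observations. Let $b_1$ minimize $D$ computed on the first block, and put $e_i=y_i-x_i^Tb_1$.

Let $\widehat F$, $\xi$, and $\hat\sigma$ be the empirical distribution, median, and median absolute deviation (MAD) of the $e_i$ in the second block. Let $\Psi$ consist of the functions $\psi(e)=\hat\sigma^{-1}\phi\{(e-\xi)/\hat\sigma\}$, where $\phi$ vanishes outside $[-l,l]$, and $|\phi|$, $|\phi'|$, and the Lipschitz constant of $\phi'$ are at most $l$. Using the criterion of Cox (1985), let $\hat\psi$ minimize $\int(\psi^2-2\psi')\,d\widehat F$ over $\Psi$. Put $\hat I=\int\hat\psi'\,d\widehat F$.

Let $\bar x$ and $\widehat\Sigma$ be the mean and covariance matrix, with divisor $N$, of the third block. Summing over that block, set
$$\beta^\circ=b_1+(N\hat I)^{-1}\widehat\Sigma^{-1}\sum(x_i-\bar x)\hat\psi(e_i).\tag{1}$$

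### 2.3 Candidate for Many Predictors

Put $\nu=\lceil n/\log n\rceil$ and $J=\lceil\sqrt n\rceil$. Let $g_\tau$ be the centered Cauchy density with scale $\tau$. For independent standard Cauchy variables $\zeta_0,\dots,\zeta_J$, let $\pi_\sigma$ be the law of the random density
$$g(e)=J^{-1}\sum_{j=1}^Jg_{\sigma|\zeta_0|}(e-\sigma\zeta_j).$$
Take $\sigma=s_{n-\nu}$. With $\theta=(a,b)$, define the posterior distributions and the candidate by
$$\Pi_m(d\theta,dg)\propto\prod_{i\le m}g(y_i-z_i^T\theta)\,d\theta\,\pi_\sigma(dg),\qquad \beta^\circ=\frac1\nu\sum_{m=n-\nu}^{n-1}\int T_m(b)\,d\Pi_m.\tag{2}$$

### 2.4 Proposed Estimator

Use (1) if $p/n\le\exp(-\sqrt{\log n})$, and (2) otherwise. If the candidate is undefined, use $\tilde b_n$. The slope estimator is
$$\hat\beta=T_n\{S(\beta^\circ)\}.$$
When (1) is used and defined, put $\chi(e)=\{\hat\psi(\xi+e)-\hat\psi(\xi-e)\}/2$ and
$$\alpha^\circ=\xi+(N\hat I)^{-1}\sum\chi(e_i-\xi)-\bar x^T(\hat\beta-b_1).$$
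Then $\hat\alpha$ is $\alpha^\circ$ truncated to within one MAD of the median of the $n$ values $y_i-x_i^T\hat\beta$. In all other cases $\hat\alpha$ is that median. If all observations lie on one regression hyperplane, we simply report it.

Each step commutes with the maps $(x,y)\mapsto(Mx+v,\ cy+a+x^Tb)$, where $M$ is nonsingular and $c\ne0$. Ties in a minimization are broken by a fixed Borel rule after the observations involved are put in standard position. That is, the first $k$ with independent $z_i$ are sent to the origin and the coordinate vectors, with response $0$, and the first observation off their hyperplane is given response $1$. The estimator is therefore regression, scale, and affine equivariant.

## 3 Breakdown and Boundedness

### 3.1 The Proposed Estimator

Let $h=\lfloor(n+k+1)/2\rfloor$. Hold $h$ good observations fixed and let the others vary freely. We need one assumption.

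**(FB1)** Any $k$ of the good vectors $z_i$ are linearly independent.

**THEOREM 1 (HIGH BREAKDOWN).** *Under (FB1), for any positive $A$ and $B$, the estimator $(\hat\alpha,\hat\beta)$ stays bounded as the other $n-h=\lfloor(n-k)/2\rfloor$ observations vary.*

No regression-equivariant estimator tolerates more replacements (Rousseeuw and Leroy, 1987, Chapter 3). The remaining theorems assume the following.

**(A1)** $p\le\kappa n$ for a fixed $\kappa<1$.

**(A2)** The $x_i$ are i.i.d. with mean $\mu$ and nonsingular covariance $\Sigma$. For a fixed $L$ and every unit vector $u$, the variable $u^T\Sigma^{-1/2}(x_1-\mu)$ has density at most $L$ and fourth moment at most $L$.

**(A3)** The errors are i.i.d. and independent of the predictors. Their density $f$ is fixed and absolutely continuous, $I=\int f'^2/f<\infty$, and $E|\varepsilon_1|^\omega<\infty$ for some $\omega\in(0,1]$.

**(A4)** $B\to\infty$ and $A_0\le A\le\log n$, where $A_0=A_0(\kappa,L)$ is defined in the proof of Lemma 2.

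Any slowly diverging $A$ eventually satisfies (A4), so $\kappa$ and $L$ need not be known. Write $\|b\|_\Sigma^2=b^T\Sigma b$.

**THEOREM 2 (ERROR UNDER CONTAMINATION).** *Assume (A1)–(A4) and fix $\delta>0$. There are $C,c>0$, depending only on $\kappa,L,f,\delta$, with the following property. For large $n$ and $0<t\le1$, with probability at least $1-Ce^{-cnt^2}$, every replacement of $n_{\rm C}\le(n-p)/2-\delta n$ observations gives*
$$\|\hat\beta-\beta\|_\Sigma\le CA\min\left\{1,\ B\sqrt{p/n}+n_{\rm C}/n+t\right\},\qquad|\hat\alpha-\alpha+\mu^T(\hat\beta-\beta)|\le CA.$$

With $A$ constant, the estimator is thus bounded uniformly in the dimension. If also $B\sqrt{p/n}\to0$, the asymptotic bias of the slopes is at most linear in the fraction of outliers. Apart from the factor $B$, which may grow arbitrarily slowly, the rate is minimax in the Gaussian model (Gao, 2020).

### 3.2 The Cressie–Read Family

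Bondell and Stefanski (2013) choose weights $q_i$ summing to one and a weighted least squares fit $\theta$. They minimize $\sum H_\gamma(q_i)$ subject to $\sum q_i(y_i-z_i^T\theta)^2=\tilde\sigma^2$, where
$$H_\gamma(q)=\frac{(nq)^{\gamma+1}-1}{n\gamma(\gamma+1)},\qquad H_0(q)=q\log(nq),\qquad H_{-1}(q)=-n^{-1}\log(nq).$$
They prove maximum breakdown for $\gamma=0$ and leave empirical likelihood, $\gamma=-1$, open. Let $\hat\sigma_j^2$ be the least mean squared residual attainable on any $j$ observations. Their conditions on the target scale are equivalent to the following.

**(FB2)** $\hat\sigma_h^2\le\tilde\sigma^2\le\hat\sigma_n^2$, and $\tilde\sigma^2$ stays bounded when $n-h$ observations are replaced.

**PROPOSITION 1.** *Assume (FB1) and (FB2), and require nonnegative weights.*

*(a) If $\gamma>-1$, all solutions $\theta$ stay bounded as the other $n-h$ observations vary.*

*(b) If $\gamma\le-1$, $n\ge k+3$, and no $k+1$ observations lie on one regression hyperplane, then one replacement makes the solutions unbounded.*

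## 4 Efficiency and Asymptotic Normality

Let $r_m^*$ be the infimum of $E\|\check\beta-\beta\|_\Sigma^2$ over all regression-equivariant slope estimators $\check\beta$ based on $m$ observations. These estimators may use $f$ and the law of the predictors, and they need not be robust. They include maximum likelihood, M-estimators with any loss, and the Pitman estimator. Write $r_n=E\|\hat\beta-\beta\|_\Sigma^2$.

**THEOREM 3 (FULL EFFICIENCY).** *Under (A1)–(A4) the following hold, uniformly in $p$, in the coefficients, and in the law of the predictors.*

*(a) With $\nu=\lceil n/\log n\rceil$,*
$$r_n^*\le r_n\le\{1+o(1)\}\,r^*_{n-\nu}.$$
*For every $\eta\in(0,1)$, we have $r_n\le r^*_{\lfloor(1-\eta)n\rfloor}$ for all large $n$.*

*(b) If $p/n\to0$, then $r_n$ and $r_n^*$ both equal $\{1+o(1)\}\,p/(nI)$.*

*(c) For fixed $\vartheta>1/\kappa$, the average of $r_n/r_n^*$ over $p/\kappa\le n\le\vartheta p$, taken with a common law of the predictors, tends to one as $p\to\infty$.*

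Part (a) says that efficiency, measured by the ratio of sample sizes needed for equal risk, tends to one. For fixed dimension we also have the usual limit law.

**THEOREM 4 (ASYMPTOTIC NORMALITY).** *Assume (A1)–(A4), with $p$ and the law of the predictors fixed. Then $\sqrt n(\hat\beta-\beta)\to N\{0,(I\Sigma)^{-1}\}$ in distribution. If also $f$ is symmetric about zero and $f(0)>0$, then $\sqrt n(\hat\alpha-\alpha,\hat\beta-\beta)\to N[0,\{I\,E(z_1z_1^T)\}^{-1}]$.*

## 5 Conclusion

Under (A1)–(A4), neither maximum breakdown nor ignorance of the error density costs a positive fraction of the sample, even when the dimension is proportional to the sample size.

The result has limits. It is asymptotic for each fixed $f$, and (A2) excludes discrete predictors. The estimator depends on the order of the observations, and we offer neither a polynomial-time algorithm nor numerical evidence. When $p/n$ is bounded away from zero, we prove $r_n/r_n^*\to1$ only outside a vanishing fraction of sample sizes. We do not know whether exceptions occur.

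## 6 Appendix

### 6.1 High Breakdown: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Every set of $h$ observations contains at least $2h-n\ge k$ good ones. By (FB1) there is $c>0$ such that $\max|z_i^T\theta|\ge c\|\theta\|$ over any $k$ good points. In particular, an exact fit to all the data is bounded.

Trying the zero fit shows that $s_n$ is at most the largest good $|y_i|$. The fit $(\tilde a_n,\tilde b_n)$ has absolute residuals at most $s_n$ at $k$ good points, so it is bounded. If $b\in\mathcal K_n$, then for some $a$ we have $|a+x_i^T(b-\tilde b_n)|\le As_n$ at $k$ good points. Hence $\mathcal K_n$, which contains $\hat\beta$, is uniformly bounded.

The values $y_i-x_i^T\hat\beta$ are now bounded at $h\ge n/2+1$ points. This bounds their median and MAD, and therefore $\hat\alpha$. ●

*Proof of Proposition 1.* The divergence $\Delta(q)=\sum H_\gamma(q_i)$ is strictly convex and is least at equal weights. The function $Q(q)=\min_\theta\sum q_i(y_i-z_i^T\theta)^2$ is concave and upper semicontinuous, hence continuous on segments. If $Q(q)\le\tilde\sigma^2$, we can move $q$ toward equal weights until $Q=\tilde\sigma^2$ without increasing $\Delta$. Thus every solution $(\hat q,\hat\theta)$ satisfies
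$$\Delta(\hat q)\le\Delta(q)\quad\text{whenever }Q(q)\le\tilde\sigma^2.\tag{3}$$

(a) Here $\Delta$ is continuous on the closed simplex. Let $d_j$ be its value at equal weights on $j$ points. By strict convexity, $d_j$ is the minimum over weights with at most $j$ nonzero entries, and $d_{h-1}>d_h$. By (FB2) and (3), $\Delta(\hat q)\le d_h$.

Suppose $\|\hat\theta\|\to\infty$ along a sequence of replacements. Pass to a subsequence with $\hat\theta/\|\hat\theta\|\to v$ and $\hat q\to q^*$. Since $\tilde\sigma^2$ is bounded, $q_i^*=0$ at every good point with $z_i^Tv\ne0$. So $q^*$ has at most $n-h+k-1\le h-1$ nonzero entries. Then $\Delta(q^*)\ge d_{h-1}>d_h$, a contradiction.

(b) Fix $M$ and a unit vector $u$, and replace one observation by $(x,y)=(Ru,RM)$, with $R\to\infty$. Every set of $h$ points contains $k+1$ original ones, so $\tilde\sigma^2\ge\hat\sigma_h^2\ge c>0$ for all $R$.

The fit $(0,Mu)$ passes through the new point. Putting nearly all weight there gives a strictly positive $q$, not depending on $R$, with $Q(q)\le c$. Since $H_\gamma$ is bounded below on $(0,1]$ and $H_\gamma(0+)=\infty$, solutions exist by compactness, and (3) keeps every $\hat q_i$ away from zero. Hence all residuals stay bounded as $R\to\infty$. The good points then bound $\hat\theta=(\hat a,\hat b)$, and the new point forces $u^T\hat b\to M$. Since $M$ is arbitrary, the solutions are unbounded. ●

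### 6.2 Properties of the Two Checks

By equivariance we now take $\mu=0$, $\Sigma$ equal to the identity, $\alpha=0$, and $\beta=0$. Put $\rho=p/n$, and let $F$ be the error distribution function. Positive constants $C,c$ may change from line to line and depend only on $\kappa,L,f$, and $\delta$ where present. Throughout, $n$ is large, and $\|\cdot\|_q$ is the $L^q$ norm of a random quantity. Note that $\sup f\le\int|f'|\le\sqrt I$.

We use two standard inequalities, each valid with probability at least $1-e^{-2nt^2}$. For a bounded Lipschitz function $\phi\ge0$ with $\phi(0)=0$,
$$\sup_{\|u\|=1}|(P_n-P)\phi(x^Tu)|\le4\,{\rm Lip}(\phi)\sqrt{p/n}+t\sup\phi.\tag{4}$$
For a class of sets of VC dimension $v$,
$$\sup|P_n-P|\le C\sqrt{v/n}+t.\tag{5}$$
The first follows from symmetrization, contraction, and bounded differences (Boucheron, Lugosi, and Massart, 2013). The second follows from Vershynin (2018, Theorem 8.3.23) and bounded differences.

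Define $\lambda_j=\inf\{w_j(\tau\varepsilon-Xu):\tau\in\mathbb R,\ \|u\|=1\}$. Then for every $b$,
$$w_j(\varepsilon-Xb)\ge\lambda_j\|b\|,\qquad w_j(Xb)\ge\lambda_j\|b\|.\tag{6}$$

**LEMMA 1.** *Fix $\delta\in(0,1)$.*

*(a) If $p+\delta n\le j\le n$, then $\Pr(\lambda_j<t\mid\varepsilon)\le(Ct^c)^n$ for all $t>0$, with constants depending only on $\delta$ and $L$.*

*(b) With probability at least $1-e^{-\delta^2n/2}$, no unit vector $u$ has $|x_i^Tu|>10/\delta$ for more than $\delta n$ indices.*

*Proof.* Part (b) is (4) with $\phi(e)=\min(\delta|e|/10,1)$ and $t=\delta/2$.

For (a) we use a smoothing argument in the spirit of Mourtada (2022). Put $\delta'=\delta/8$, $M=t^{-\delta'}$, and $j'=\lceil j-2\delta'n\rceil$. By enlarging $C$ we may assume $t\le1/2$, $M\ge2/\delta'$, and $16LMt\le1$. Call $u'$ *flat* if $1/2\le\|u'\|\le2$ and, for some $v\in{\rm span}(\mathbf 1,\varepsilon)$, we have $|v_i-x_i^Tu'|\le2Mt$ at $j'$ indices.

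Fix $u'$ and a set of $j'$ indices, and choose two of them at which $\varepsilon_i$ is smallest and largest. Every other $v_i$ in the set is a convex combination of these two, with coefficients depending only on $\varepsilon$. Flatness on this set puts each other $x_i^Tu'$ within $4Mt$ of the same combination of the two chosen projections. These projections are independent with densities at most $2L$. Hence
$$\Pr(u'\text{ is flat})\le2^n(16LMt)^{j'-2}.$$

Call $x_i$ *long* if $\|x_i\|^2>Mp$. More than $\delta'n$ rows are long with probability at most $2^nM^{-\delta'n}$. Suppose that this does not occur, and that $\lambda_j<t$, as witnessed by a unit vector $u$. Let $U$ be uniform on the unit ball. For a row that is not long, $E_U(x_i^TU)^2\le M$, so $\Pr_U(|x_i^TU|>M)\le1/M$. With $U$-probability at least $1/2$, at most $2n/M\le\delta'n$ such rows have $|x_i^TU|>M$, and then $u+tU$ is flat.

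Flat points therefore fill a fraction at least $(t/2)^p/2$ of the ball of radius $2$. By Fubini's theorem and Markov's inequality, this has probability at most
$$2(2/t)^p\,2^n(16LMt)^{j'-2}\le C^nt^{\,j'-2-p-\delta'n}\le C^nt^{\delta n/2}.\quad ●$$

**LEMMA 2.** *Let $n-\nu\le m\le n$, $\delta_0=(1-\kappa)/16$, and $R_m=\sup_{b\in\mathcal K_m}\|b\|$. Then $\|R_m\|_8\le CA$. With probability at least $1-Ce^{-cn}$:*

*(i) $\|T_m(b)\|\le\|b\|$ for all $b$, even after any $\delta_0m$ or fewer replacements; in particular $0\in\mathcal K_m$;*

*(ii) $1/C_1\le s_m\le C_1$, $|\tilde a_m|\le C_1$, and $R_m\le C_1A$, for a constant $C_1\ge1$.*

*The probability bound for (i) is uniform over all error distributions.*

*Proof.* Here $h\ge p+4\delta_0m$ and $m-h\ge2\delta_0m$. Apply Lemma 1 to the first $m$ observations, with $j=\lceil p+\delta_0m\rceil$. Outside an event of probability $Ce^{-cn}$, we have $\lambda_j\ge\lambda_*$ for a constant $\lambda_*=\lambda_*(\kappa,L)\in(0,1]$, and (b) holds with $\lambda^*=10/\delta_0$. Define $A_0=2\lambda^*/\lambda_*$.

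After the replacements, every set of $h$ points contains $j$ original ones, so $s_m\ge\lambda_*\|\tilde b_m\|$ by (6). Also $w_h(Xu)\le\lambda^*\|u\|$ for every $u$. If $b\notin\mathcal K_m$, then
$$\lambda^*\|b-\tilde b_m\|>As_m\ge2\lambda^*\|\tilde b_m\|,\tag{7}$$
so $\|b\|>\|\tilde b_m\|$. This proves (i).

Without replacements, (6) gives $R_m\le(1+A)s_m/\lambda_j$. Since $s_m$ is at most the $h$th smallest $|\varepsilon_i|$, we have $\Pr(s_m>t)\le2^m(Ct^{-\omega})^{\delta_0m}$. Together with Lemma 1(a), this gives the moment bound and the upper bounds on $s_m$ and $R_m$.

Finally, at least $h-\delta_0m\ge3m/8$ errors lie within $(1+\lambda^*/\lambda_*)s_m$ of $\tilde a_m$. By (5), this interval has $F$-probability at least $1/4$, except with probability $e^{-cn}$. As $f$ is bounded, $s_m\ge1/C_1$. The interval also meets a fixed compact set of $F$-probability above $3/4$, which bounds $\tilde a_m$. ●

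**LEMMA 3.** *Let $D_0$ be the population version of $D$, and let $W=\sup_b|D(b)-D_0(b)|$. Then*
$$c\min(\|b\|,1)\le D_0(b)\le C\min(\|b\|,1),\qquad\Pr(W>C\sqrt\rho+t)\le e^{-cnt^2}.$$
*Consequently $\min(\|b^D\|,1)\le CW$.*

*Proof.* Intersections of two half-spaces in $\mathbb R^{p+1}$ have VC dimension at most $Cp$, so (5) bounds $W$. We have
$$D_0(b)=\sup_{H,t}|{\rm Cov}\{1(x\in H),\,F(t+x^Tb)\}|,$$
and the upper bound follows because $F$ is Lipschitz.

For the lower bound let $Y=x^Tb/\|b\|$, and let $Y'$ be an independent copy. Since $EY=0$, $EY^2=1$, and $E|Y|\ge L^{-1/2}$, the Paley–Zygmund inequality gives $c_1>0$ with $\Pr(Y>c_1)\ge c_1$ and $\Pr(Y\le0)\ge c_1$. For $H=\{Y>0\}$ the covariance is
$$E\,1(Y>0\ge Y')\{F(t+\|b\|Y)-F(t+\|b\|Y')\}\ge c_1^2\{F(t+c_1\|b\|)-F(t)\}.$$
Covering a fixed interval of probability $1/2$ by intervals of length $c_1\|b\|$ shows that the supremum over $t$ is at least $c\min(\|b\|,1)$. The last claim follows from $D_0(b^D)\le2W$. ●

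**LEMMA 4.** *For any candidate, put $V=E\min(\|\beta^\circ\|,C_1A)^2$. Then $r_n\le\{1+o(1)\}V+o(\rho)$.*

*Proof.* On the event of Lemma 2, $\|\hat\beta\|\le\min\{\|S(\beta^\circ)\|,C_1A\}$. Its complement contributes at most $CA^2e^{-cn}=o(\rho)$ to $r_n$, by the moment bound on $R_n$.

The check $S$ never rejects if $B\sqrt\rho\ge1$, so suppose $\rho<B^{-2}\to0$. Lemma 3 gives
$$E\min(\|b^D\|,C_1A)^4\le CEW^4+CA^4e^{-cn}\le C\rho^2.$$
Since $D(\beta^\circ)\le C\min(\|\beta^\circ\|,1)+W$, Markov's inequality gives
$$\Pr\{D(\beta^\circ)>B\sqrt\rho\}\le C(V+\rho)/(B^2\rho).\tag{8}$$
By the Cauchy–Schwarz inequality, rejection contributes at most $C(V+\rho)/B$. ●

### 6.3 Boundedness: Proof of Theorem 2

Let $j=\lceil p+\delta n\rceil$. With probability at least $1-Ce^{-cnt^2}$, the following all hold for the original data:

- $\lambda_j\ge c$ and $W\le C\sqrt\rho+t$;
- the events of Lemma 2(i), and of Lemma 1(b) with $\delta/4$;
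- all but $\delta n/4$ errors are at most $C$ in absolute value.

After replacement, at least $h$ original points with bounded errors remain, so $s_n\le C$. Every set of $h$ points contains $j$ original ones. Thus (6) gives $\|\hat\beta\|\le(1+A)s_n/\lambda_j\le CA$. At least $n/2+\delta n/2$ of the values $|y_i-x_i^T\hat\beta|$ are then at most $CA$, so $|\hat\alpha|\le CA$.

Put $d=B\sqrt\rho+n_{\rm C}/n+t$. It remains to treat $d$ below a small constant, so we may assume $n_{\rm C}\le\delta_0n$. Replacement changes $D$ by at most $3n_{\rm C}/n$. On the altered data, $D\{S(\beta^\circ)\}\le\max\{B\sqrt\rho,D(0)\}$. Therefore
$$D_0\{S(\beta^\circ)\}\le B\sqrt\rho+2W+6n_{\rm C}/n\le Cd.$$
For small $d$, Lemma 3 gives $\|S(\beta^\circ)\|\le Cd$, and Lemma 2(i) gives $\|\hat\beta\|\le Cd$. ●

### 6.4 Efficiency with Few Predictors

**LEMMA 5.** *If $\rho\to0$, there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le C\rho^{3/2}$ such that the candidate (1) satisfies $E(\|\beta^\circ\|^2;\mathcal E)\le\{1+o(1)\}\rho/I$.*

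*Proof.* Given $b_1$, the second-block residuals have a distribution function within $C\|b_1\|$ of $F$. By Lemma 3 and (5), the event
$$\mathcal E_1=\{\|b_1\|\le\rho^{1/3},\ \sup|\widehat F-F|\le C\rho^{1/3}\}$$
fails with probability at most $2\exp(-cn\rho^{2/3}/l)\le C\rho^{3/2}$. Condition on the first two blocks. All bounds below are uniform on $\mathcal E_1$.

On $\mathcal E_1$ we have $|\xi|\le C$ and $1/C\le\hat\sigma\le C$. For $\psi\in\Psi$, both $\psi^2$ and $\psi'$ therefore have total variation at most $Cl^3$. Their integrals under $\widehat F$ and $F$ differ by at most $Cl^3\rho^{1/3}$. With $\psi_f=-f'/f$, integration by parts gives
$$\int(\psi^2-2\psi')\,dF=\int(\psi-\psi_f)^2\,dF-I.$$
Smooth functions with compact support are dense in $L^2(F)$, and each eventually belongs to $\Psi$. Hence
$$\int(\hat\psi-\psi_f)^2dF\to0,\qquad\Big|\hat I-\int\hat\psi'dF\Big|\le Cl^3\rho^{1/3},\qquad\hat I\to I.\tag{9}$$

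Apply (4) to the third block with $\phi(e)=\min(e^2,l)$ and $t=\rho^{1/4}$, noting that $E\phi(x^Tu)\ge1-L/l$. Also $E\|x\|^4\le Lp^2$, so $E\|\bar x\|^4\le C\rho^2$ and $\Pr(\|\bar x\|>\rho^{1/8})\le C\rho^{3/2}$. Thus the least eigenvalue of $\widehat\Sigma$ is at least $1-o(1)$ on an event $\mathcal E_2$ of probability at least $1-C\rho^{3/2}$. Take $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

Put $d_i=\hat\psi(\varepsilon_i-x_i^Tb_1)-\hat\psi(\varepsilon_i)+\hat Ix_i^Tb_1$. Then
$$\hat I\,\widehat\Sigma\,\beta^\circ=N^{-1}\sum(x_i-\bar x)\hat\psi(\varepsilon_i)+N^{-1}\sum x_id_i-\bar x\bar d.\tag{10}$$
The first term has second moment $p(N-1)N^{-2}\,{\rm Var}\,\hat\psi(\varepsilon_1)=\{1+o(1)\}I\rho$.

For the other terms, $|d_i|\le Cl|x_i^Tb_1|$, and Taylor's theorem with (9) gives
$$|E(d_i\mid x_i)|\le Cl^3\rho^{1/3}|x_i^Tb_1|+Cl(x_i^Tb_1)^2.$$
Bessel's inequality, $\|E\,x\phi(x)\|\le\|\phi(x)\|_2$, now gives $\|Ex_id_i\|\le Cl^3\rho^{2/3}$. By the fourth-moment bounds, the centered average of the $x_id_i$ and the product $\bar x\bar d$ have $L^2$ norms at most $Cl\rho^{1/3}\sqrt\rho$. So the last two terms in (10) are $o(\sqrt\rho)$ in $L^2$. ●

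### 6.5 Efficiency with Many Predictors

**LEMMA 6.** *The candidate (2) satisfies $V^{1/2}\le(r^*_{n-\nu})^{1/2}+Cn^{-c}$.*

*Proof.* By Lemma 2, truncating $\sigma$ to $[1/C_1,C_1]$ changes $V$ by at most $CA^2e^{-cn}$. Assume this has been done. Comparing Cauchy densities gives
$$C^{-J}\pi_1\le\pi_\sigma\le C^J\pi_1.\tag{11}$$
For $n-\nu\le m\le n$, write
$$M_m(g)=\int\prod_{i\le m}g(y_i-z_i^T\theta)\,d\theta,\qquad M_m(\pi)=\int M_m(g)\,\pi(dg).$$
Let $\Pi_m^f$ be the posterior for $\theta$ under the flat prior with $f$ known. Let $\bar b_m$ and $\bar b_m^f$ be the means of $T_m(b)$ under $\Pi_m$ and $\Pi^f_m$.

*Step 1: An invariance identity.* Let $Z$ have rows $z_i^T$. Call a function $H(y,\theta)\ge0$, which may also depend on the design, *invariant* if $H(y+Zu,\theta+u)=H(y,\theta)$ for all $u$. For such $H$ and any density $g$,
$$E\left\{M_m(f)^{-1}\int H(y,\theta)\prod_{i\le m}g(y_i-z_i^T\theta)\,d\theta\right\}\le E_gH(y,0),\tag{12}$$
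with equality when $g=f$. Here $E_g$ refers to errors with density $g$.

To see this, fix the design. The function $M_m(f)$ is unchanged by $y\mapsto y+Zu$. It is finite because $f$ is bounded and $Z$ has full rank, and it is almost surely positive by Fubini's theorem. Write the expectation as an integral against $\prod f(y_i)$ over the set where $M_m(f)>0$, and substitute $y'=y-Z\theta$. The $\theta$-integral of $\prod f(y_i'+z_i^T\theta)$ cancels $M_m(f)$, which proves (12). In particular, $M_m(\pi_\sigma)$ is almost surely finite, by (11).

*Step 2: Approximating $f$.* Let $F_J$ put equal mass at the quantiles $e_j^*=F^{-1}\{(j-1/2)/J\}$. Then $\sup|F_J-F|\le1/(2J)$, and $|e_j^*|\le n^C$ by the moment condition. Put $\tau=n^{-1/3}$ and $g^*=F_J*g_\tau$.

Integration by parts gives $\sup|g^*-f*g_\tau|\le(J\tau)^{-1}\le n^{-1/6}$. Splitting $2\int(f*g_\tau-g^*)_+$ at $|e|=n^{1/12}$ gives $\int|g^*-f*g_\tau|\le Cn^{-c}$. Also
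$$\int|f*g_\tau-f|\le E\min(2,\sqrt I\,\tau|\zeta_0|)\le C\sqrt\tau.$$
Hence $\int|g^*-f|\le d^2$ for some $d=Cn^{-c}$.

The set where $f>(1+d)g^*$ has $F$-probability at most $(1+d)d$. Everywhere, $g^*(e)\ge n^{-C}/(1+e^2)$, and $\log(1+\varepsilon_1^2)$ has a finite second moment. The Cauchy–Schwarz inequality on that set yields
$$\int f\log(f/g^*)\le d+C\sqrt d\,\log n\le Cn^{-c}.\tag{13}$$

Moving each center of $g^*$ by at most $\tau/n$, and $\log\tau$ by at most $1/n$, changes $\log g^*$ by at most $2/n$. By (11), these mixtures have $\pi_\sigma$-probability at least $n^{-CJ}$. Therefore
$$M_m(\pi_\sigma)\ge e^{-2}n^{-CJ}M_m(g^*).\tag{14}$$

*Step 3: The predictive densities are close.* By Jensen's inequality, $\log\{M_m(f)/M_m(g^*)\}$ is at most the $\Pi_m^f$-mean of $\sum_{i\le m}\log(f/g^*)(y_i-z_i^T\theta)$. By (12) and (13), that mean has expectation at most $Cn^{1-c}$. The negative part of the logarithm has expectation at most $E\{M_m(g^*)/M_m(f)\}\le1$.

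Put $\Lambda_m=\log\{M_m(f)/M_m(\pi_\sigma)\}$. These bounds and (14) control its positive part. By (11), its negative part is at most $CJ+M_m(\pi_1)/M_m(f)$. Thus
$$E|\Lambda_m|\le Cn^{1-c}.\tag{15}$$

The predictive densities of $y_{m+1}$, given $x_{m+1}$ and the past, are
$$q_m^f=M_{m+1}(f)/M_m(f),\qquad q_m=M_{m+1}(\pi_\sigma)/M_m(\pi_\sigma).$$
Here we use that $\sigma$ depends only on the first $n-\nu$ observations.

Integrating an invariant function of $m+1$ observations over the last one, drawn from the model with parameter $\theta$, gives an invariant $H$. So (12) allows us to compute the expectation of such a function by drawing $y_{m+1}$ from $q_m^f$. Apply this to the positive and negative parts of $\Lambda_{m+1}-\Lambda_m=\log(q_m^f/q_m)$. It shows that $E(\Lambda_{m+1}-\Lambda_m)$ is the expected Kullback–Leibler divergence of $q_m^f$ from $q_m$.

Let $E_x$ denote integration over a new predictor, and put
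$$\Delta_m^2=E_x\left\{\int|q_m^f(y\mid x)-q_m(y\mid x)|\,dy\right\}^2.$$
Pinsker's inequality and (15) give
$$\sum_{m=n-\nu}^{n-1}E\Delta_m^2\le2E(\Lambda_n-\Lambda_{n-\nu})\le Cn^{1-c}.\tag{16}$$

*Step 4: Both posteriors concentrate on $\mathcal K_m$.* The function $H=1(b\notin\mathcal K_m)$ is invariant. Lemma 2(i) gives $E_gH(y,0)\le Ce^{-c_2n}$ for every $g$, with a constant $c_2>0$. By (12), $E\Pi_m^f(b\notin\mathcal K_m)\le Ce^{-c_2n}$. By (11) and (12),
$$E\{e^{-\Lambda_m}\Pi_m(b\notin\mathcal K_m)\}\le C^Je^{-c_2n}.$$
It follows from (15) that
$$E\Pi_m(b\notin\mathcal K_m)\le\Pr(\Lambda_m>c_2n/2)+C^Je^{-c_2n/2}\le Cn^{-c}.$$
Put $Y_m=\Delta_m+\Pi_m(b\notin\mathcal K_m)+\Pi^f_m(b\notin\mathcal K_m)$, so that $Y_m\le4$. With (16) we obtain, for some $c_3>0$,
$$\nu^{-1}\sum_{m=n-\nu}^{n-1}EY_m^2\le Cn^{-c_3}.\tag{17}$$

*Step 5: From predictions to slopes.* Fix $t\in(0,1]$. Under either posterior, let $e$ be the intercept $a$ plus a new error, so that $y=e+x^Tb$ has the predictive density. Define
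$$v(b,e)=t^{-1}E_x\{x\sin(te+tx^Tb)\}.$$
Bessel's inequality and a second-order expansion of the sine give
$$\|v(b,e)\|\le1/t,\qquad\|v(b,e)-b\cos te\|\le Ct\|b\|^2.$$
The posterior mean of $v$ is the predictive mean of $x\sin(ty)/t$. By Bessel's inequality again, the two posterior means of $v$ differ by at most $\Delta_m/t$.

Let $U_m$ and $U_m^f$ be the two posterior means of $1-\cos te$. The predictive means of $\cos ty$ differ by at most $\Delta_m$, and $|\cos ty-\cos te|\le\min(2,t|x^Tb|)$. Hence
$$U_m\le U_m^f+2tR_m+2Y_m.$$
For $b\in\mathcal K_m$, we have $\|v-T_m(b)\|\le R_m(1-\cos te)+CtR_m^2$. For other $b$, this norm is at most $1/t+R_m$. Combining these bounds gives
$$\|\bar b_m-\bar b_m^f\|\le C(1+R_m)^2\,(t+U_m^f+Y_m/t).\tag{18}$$

By (12), $E\Pi_m^f(|a-\tilde a_m|>C_1)=\Pr(|\tilde a_m|>C_1)$. So Lemma 2 gives $E\Pi^f_m(|a|>2C_1)\le Ce^{-cn}$. Since $1-\cos u\le2|u|^\omega$, it follows that $EU_m^f\le Ct^\omega+Ce^{-cn}$.

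Both $U_m^f$ and $Y_m$ are bounded, and $\|R_m\|_8\le CA$. Hölder's inequality applied to (18) gives
$$\|\bar b_m-\bar b_m^f\|_2\le CA^2\left\{t^{\omega/4}+e^{-cn}+(EY_m^2)^{1/4}/t\right\}.$$
Take $t=n^{-c_3/8}$. By (17), concavity, and $A\le\log n$,
$$\nu^{-1}\sum_{m=n-\nu}^{n-1}\|\bar b_m-\bar b_m^f\|_2\le Cn^{-c}.\tag{19}$$

*Step 6: Comparison with the oracle.* Let $\check\beta$ be any regression-equivariant estimator based on the first $n-\nu$ observations. Draw the data from the model and then draw $b$ from $\Pi^f_m$. By (12) and Lemma 2,
$$\|\check\beta-b\|_2=\|\check\beta\|_2,\qquad\|\bar b_m^f-b\|_2=\|\bar b_m^f\|_2,\qquad\|T_m(b)-b\|_2=\|T_m(0)\|_2\le CAe^{-cn}.$$
Since $\bar b_m^f$ is the conditional mean of $T_m(b)$, we have $\|\bar b_m^f-T_m(b)\|_2\le\|\check\beta-T_m(b)\|_2$. Two triangle inequalities give $\|\bar b_m^f\|_2\le\|\check\beta\|_2+CAe^{-cn}$. Take the infimum over $\check\beta$, average over $m$, and add (19). ●

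### 6.6 Full Efficiency: Proof of Theorem 3

The Fisher information in $m$ observations for each coordinate of $\beta$ is $mI$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for that coordinate below by $(mI+I_0)^{-1}$, where $I_0$ is the information of a smooth, compactly supported prior. Equivariant estimators have constant risk, and $I_0$ can be made arbitrarily small. Therefore
$$r_m^*\ge p/(mI).\tag{20}$$

(a) The lower bound holds because $\hat\beta$ is equivariant. If $\rho\le\exp(-\sqrt{\log n})$, Lemma 5 gives
$$V\le\{1+o(1)\}\rho/I+CA^2\rho^{3/2}\le\{1+o(1)\}r^*_{n-\nu}.$$
Otherwise (20) gives $n^{-c}=o\{(r^*_{n-\nu})^{1/2}\}$, and Lemma 6 gives the same final bound. Lemma 4 and (20) transfer it to $r_n$.

Next, take an equivariant estimator with finite risk on $m$ observations. Subtract its constant bias and average it over all ordered $m$-tuples from $m'\ge m$ observations. The variance of such a U-statistic is at most $m/m'$ times that of its kernel (Hoeffding, 1948). Hence $m'r^*_{m'}\le mr_m^*$. Taking $m=\lfloor(1-\eta)n\rfloor$ and $m'=n-\nu$ proves the second assertion.

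(b) Apply $T_n$, with $A=A_0$, to the candidate (1). This is an equivariant estimator. By Lemmas 2 and 5, its risk is at most $\{1+o(1)\}\rho/I$ whenever $\rho\to0$. With (20), this gives the claim for $r_n^*$, and likewise for $r^*_{n-\nu}$. Now use (a).

(c) Let $d=o(p)$ be the largest value of $\nu$ in the stated range of $n$. In that range $r_n^*\ge1/(\vartheta I)$ by (20). Also $r^*_{n-d}\le E\|\tilde b_{n-d}\|^2\le C$, by Lemma 2 with a slightly larger $\kappa$ and constant $A$. Since $r_m^*$ is nonincreasing, the sum of $r^*_{n-d}-r_n^*$ over the range telescopes to at most $Cd$. Part (a) completes the proof. ●

### 6.7 Asymptotic Normality: Proof of Theorem 4

For fixed $p$ the candidate is eventually (1). Equations (9) and (10) give
$$\beta^\circ=(NI)^{-1}\sum x_i\psi_f(\varepsilon_i)+o_p(n^{-1/2}).$$
By (8), $S(\beta^\circ)=\beta^\circ$ with probability tending to one. By Lemma 2, with probability tending to one, both $\|\beta^\circ\|$ and $\|\tilde b_n\|$ are at most $s_n/\lambda_*$. The first inequality in (7) then fails, so $\hat\beta=\beta^\circ$. The central limit theorem gives the first claim.

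Now let $f$ be symmetric with $f(0)>0$. On $\mathcal E_1$ we have $|\xi|\le C\rho^{1/3}$. Taking the odd part of a function is an orthogonal projection in $L^2(F)$, and $\psi_f$ is odd. Hence (9) gives
$$E\chi(\varepsilon_1)=0,\qquad\int(\chi-\psi_f)^2dF\to0,\qquad|\hat I-E\chi'(\varepsilon_1)|\le Cl^3\rho^{1/3},$$
where $\chi$ is held fixed in the expectations. As in Lemma 5, the third-block average of
$$\chi(\varepsilon_i-\xi-x_i^Tb_1)-\chi(\varepsilon_i)+\hat I(\xi+x_i^Tb_1)$$
has conditional mean $O(l^3n^{-2/3})$ and conditional standard deviation $O(ln^{-5/6})$. Since $\bar x^T\hat\beta=O_p(1/n)$, we obtain
$$\alpha^\circ=(NI)^{-1}\sum\psi_f(\varepsilon_i)+o_p(n^{-1/2}).$$
By (5), the empirical distribution function of the $y_i-x_i^T\hat\beta$ converges uniformly to $F$ in probability. Their median tends to zero and their MAD stays away from zero, so $\hat\alpha=\alpha^\circ$ with probability tending to one. The central limit theorem applied to $z_i\psi_f(\varepsilon_i)$ finishes the proof. ●
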